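# Strong Nominal Theories and the Decidability of Quantified Fixed-Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caires-Santos, Fernández and Nantes-Sobrinho proved that the rules for permutation fixed-point constraints are sound in strong nominal sets, and asked which theories have a strong ground term algebra. We relate this property to the decidability of the first-order logic of the ground algebra, with quantifiers over both terms and names. Signatures are finite and contain an uninterpreted pairing symbol.

For an arbitrary nominal theory, the logic of primitive fixed-point constraints is decidable if and only if the ground algebra is strong. Otherwise it interprets true arithmetic. For the full logic, which has equations, abstraction, swapping and freshness, we give a decision procedure for theories with a finite variant presentation. Their axioms may contain binders.

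We obtain an effective dichotomy for finite shallow theories, and for first-order theories with the finite variant property modulo C and AC: the full logic is decidable exactly when the ground algebra is strong. In particular, one commutative operator makes it undecidable. For general theories, strongness is necessary for decidability of the full logic but is not sufficient.

## 1 Introduction

The first-order theory of finite terms is decidable [16, 15, 8]. Any combination of unification, negation and quantification can therefore be solved mechanically. This remains true modulo several kinds of axioms. Mal'cev [16] allowed commutative and other symmetric operators, and Comon, Haberstrau and Jouannaud [7] treated shallow axioms. A recent treatment of ground axioms is given in [12]. Decidability fails for associativity (A) [20] and for associativity with commutativity (AC) [22].

Nominal terms [24] add names and binders, and their natural first-order language is Pitts' nominal logic [18]. It quantifies over names as well as terms, which is needed even to say that a term is closed. Published decision procedures cover fragments of this language. These include unification [24], existential problems with name variables [6, 14], and equational problems with an $\exists^*\forall^*$ prefix over fixed atoms [2].

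In the presence of commutativity (C), solutions are described using fixed-point constraints $\pi\curlywedge X$, which assert that the permutation $\pi$ leaves $X$ unchanged [1, 5]. Caires-Santos, Fernández and Nantes-Sobrinho [4] studied the semantics of these constraints, with the aim of solving nominal equational problems modulo axioms. They found that the usual rules are unsound in general but sound in *strong* nominal sets, where a permutation fixes an element only by fixing its support pointwise. They asked which theories have a strong ground algebra, and left open how to treat the others.

We show that, once names are quantified, no change of rules can give the other theories a decision procedure. In a strong algebra, fixed-point constraints see an element as a finite set of names. A single element that is not strongly supported lets them see arbitrary finite bijections. For example, if $+$ is commutative, the swappings that fix
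$$\langle a_1+b_1,\ \dots,\ a_k+b_k\rangle$$
reveal the map $a_i\mapsto b_i$. Quantification over finite sets is decidable, whereas quantification over finite bijections gives arithmetic. Most of the work below goes into showing that equations, binders and axioms can be added on the decidable side.

All results concern finite signatures with a binary symbol that occurs in no axiom. The contributions are as follows.

1. For every nominal theory, the first-order logic of primitive fixed-point constraints is decidable if and only if the ground algebra is strong. Otherwise true arithmetic reduces to it (Theorem 4.2).
2. The full nominal logic of the ground algebra is decidable for every theory with a finite variant presentation (Theorem 5.10). Quantifier alternation is unrestricted, and axioms with binders, such as $\eta$, are allowed.
3. For finite shallow theories, and for first-order theories with the finite variant property modulo C and AC, the full logic is decidable if and only if the ground algebra is strong. One can compute which case holds (Theorem 6.2).
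4. The syntactic "strong axioms" of [4] do not guarantee a strong ground algebra, contrary to a theorem stated there (Section 3.3). We therefore use the semantic notion throughout.

Our elimination procedure borrows two ideas from the classical ones [16, 15, 8]: decomposing terms to a bounded depth, and satisfying disequations by very large terms. The remaining quantifiers are passed to a decidable logic of sets, as in Kuncak and Rinard [13]. The additional difficulties are that equations lie under name quantifiers, so that each stands for infinitely many, and that witnesses must be irreducible. Finite variants are due to Comon-Lundh and Delaune [9]. We use the formulation of [10], which Meseguer [17] applied to quantifier-free satisfiability.

**Organisation.** Sections 2 and 3 introduce the algebras and their logic. Section 4 proves the characterisation of strong theories, Section 5 gives the decision procedure, and Section 6 proves the dichotomy. Section 7 discusses applications and limits, and Section 8 concludes.

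## 2 Preliminaries

**Syntax.** Let $\mathbb A$ be a countably infinite set of atoms $a,b,c,\dots$, and let $\Sigma$ be a finite signature. A permutation $\pi$ of $\mathbb A$ always has finite $\mathrm{dom}(\pi)=\{a\mid\pi(a)\ne a\}$. Nominal terms are given by
$$t::=a\mid\pi\cdot X\mid[a]t\mid\mathtt f(t_1,\dots,t_k).$$
A term is *ground* if it has no variables. It is *first-order* if it is built from term-formers and plain variables only.

### 2.1 Nominal Sets

We use the elementary theory of nominal sets [19]. The least finite support of $v$ is $\mathrm{supp}(v)$, and $a\mathrel\#v$ means $a\notin\mathrm{supp}(v)$. Equivariant maps do not enlarge supports, and a permutation that fixes $v$ maps $\mathrm{supp}(v)$ onto itself. A nominal set is *strong* [23] if $\pi\cdot v=v$ always implies that $\pi$ fixes $\mathrm{supp}(v)$ pointwise.

Let $\mathbb G$ be the nominal set of ground terms modulo $\alpha$-equivalence. The support of $g\in\mathbb G$ is its set of free names. Its size $|g|$, the number of nodes, is invariant under permutations. We use three standard facts.

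- **(G1)** Each element of $\mathbb G$ is exactly one of the following: an atom, an abstraction, or an application $\mathtt f(\bar g)$ with unique $\mathtt f$ and $\bar g$.
- **(G2)** $[b]g=[a]h$ if and only if $a\mathrel\#[b]g$ and $h=(a\ b)\cdot g$. Here $a=b$ is allowed.
- **(G3)** $\pi\cdot g=\pi'\cdot g$ if and only if $\pi$ and $\pi'$ agree on $\mathrm{supp}(g)$. That is, $\mathbb G$ is strong.

The immediate subterms of $\mathtt f(\bar g)$ are the $g_i$. Those of an abstraction are its bodies, which by (G2) are unique up to a swapping.

### 2.2 Judgements and Theories

A *context* $\Upsilon$ is a finite set of primitive fixed-point constraints $\gamma\curlywedge X$. An *instance* of a tuple of terms $(t_1,\dots,t_k)$ in context $\Upsilon$ is a tuple
$$(\pi\cdot t_1\sigma,\dots,\pi\cdot t_k\sigma)\in\mathbb G^k,$$
where $\pi$ is a permutation and $\sigma$ is a ground substitution with $\gamma\cdot X\sigma=X\sigma$ for every $\gamma\curlywedge X\in\Upsilon$. By (G3), this condition says that the atoms of $\mathrm{dom}(\gamma)$ are fresh for $X\sigma$.

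**Definition 2.1 (Ground Algebra).** A *theory* $\mathtt T$ is a set of axioms $\Upsilon\vdash t=u$. Let $\sim$ be the least congruence on $\mathbb G$, for term-formers and abstraction, that contains all instances of the axioms. The *ground algebra* of $\mathtt T$ is the nominal set $\mathbb F(\mathtt T)=\mathbb G/{\sim}$ with its induced operations.

This algebra is written $\overline{\mathbb F}(\mathtt T,\Sigma)$ in [4]. A theory is *first-order* if its axioms have first-order terms and empty contexts. In that case $=_{\mathtt T}$ denotes ordinary provable equality of first-order terms.

**Standing assumption.** The signature contains a binary symbol $\langle\cdot,\cdot\rangle$, called *pairing*, that occurs in no axiom.

Tuples $\langle v_1,\dots,v_k\rangle$ are iterated pairs, and the empty tuple is $[a]a$.

**Lemma 2.2.** Let $\mathtt T$ be any theory.

1. Pairing is injective on $\mathbb F(\mathtt T)$. Hence a permutation fixes a tuple if and only if it fixes each component.
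2. Either distinct atoms are distinct in $\mathbb F(\mathtt T)$, or every element of $\mathbb F(\mathtt T)$ has empty support.

*Proof.* (1) Let $p$ replace each outermost pair in a ground term by its first component. This map is equivariant and adds no free names, so it is defined on $\mathbb G$. The relation "$g\sim h$ and $p(g)\sim p(h)$" is a congruence. It contains every instance of an axiom, because axioms do not mention pairing and so $p$ maps their instances to instances. It therefore contains $\sim$. Thus $\langle g,g'\rangle\sim\langle h,h'\rangle$ implies $g\sim h$. The second component is treated in the same way.

(2) If two distinct atoms are identified, then all atoms are, by equivariance. Every atom at a leaf of $g$ can then be replaced by one atom $c$, so the class of $g$ is supported by $\{c\}$. Since $c$ is arbitrary, its support is empty. ∎

## 3 Semantics

### 3.1 Quantified Constraints

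Name variables $x,y,z$ range over $\mathbb A$, and distinct variables may have the same value. *Name*, *permutation* and *term expressions* are given by
$$n::=x\mid\pi\cdot n,\qquad \pi::=\mathtt{id}\mid(n\ n')\,\pi,\qquad t::=n\mid\pi\cdot X\mid[n]t\mid\mathtt f(t_1,\dots,t_k).$$
We apply $\pi$ to a term expression by pushing it down to names and variables. We obtain $\pi^{-1}$ by reversing the list of swappings.

**Definition 3.1 (Formulas).** The atomic formulas are name equations $n\doteq n'$, freshness constraints $n\mathrel\#t$ and term equations $t=u$. Formulas are built from them using $\wedge,\vee,\neg$ and quantifiers over name and term variables. We write $\pi\curlywedge t$ for $\pi\cdot t=t$. A *fixed-point formula* uses only the atomic formulas $n\doteq n'$ and $\pi\curlywedge X$.

Let $\mathrm{Th}(\mathtt T)$ be the set of sentences true in $\mathbb F(\mathtt T)$, and let $\mathrm{Th}_\curlywedge(\mathtt T)$ be the set of fixed-point sentences among them.

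Concrete atoms need no separate treatment: by equivariance, they can be replaced by existentially quantified, pairwise distinct name variables. The "new" quantifier is also definable, by requiring a name to be fresh for the other free variables [18].

Our procedures end in the *logic of finite sets*. It has quantifiers over names and over finite sets $S\subseteq\mathbb A$, with atomic formulas $n\doteq n'$ and $n\in S$. Swappings in name expressions can be removed by case distinctions. The logic is then a fragment of weak monadic second-order arithmetic with successor, and so is decidable [3].

### 3.2 Strong Theories

**Definition 3.2.** A theory $\mathtt T$ is *strong* if $\mathbb F(\mathtt T)$ is a strong nominal set.

Let $\mathtt T$ be first-order. A variable $X$ is *essential* in a first-order term $t$ if $t[X'/X]\ne_{\mathtt T}t$ for a new variable $X'$. The essential variables depend only on the class of $t$. We call $t$ *symmetric* if $t\tau=_{\mathtt T}t$ for some permutation $\tau$ of its variables that moves an essential one.

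**Lemma 3.3.** A first-order theory with a symmetric term is not strong.

*Proof.* Substitute distinct atoms for the variables of the symmetric term. This gives a ground term $g$ whose class is fixed by a permutation moving the atom $a$ that replaced an essential variable.

Now regard the atoms and an extra symbol $*$ as first-order variables. Replacing every outermost abstraction by $*$ maps $\sim$ into $=_{\mathtt T}$. Hence $(a\ c)\cdot g\not\sim g$ for new $c$, and $a$ lies in the support of the class of $g$. ∎

### 3.3 Counter-Example: Order-Compatible Axioms

In [4, Section 4.1], a first-order axiom is called strong if distinct variables are ordered consistently within and between its two sides. Repetitions, as in $\mathtt g(X,X)=X$, are allowed. The last theorem of that section states that such axioms yield a strong ground algebra. The following axioms satisfy the condition:
$$\mathtt l(\mathtt q(X,Y))=X,\qquad \mathtt r(\mathtt q(X,Y))=Y,\qquad \mathtt k(X)=\mathtt k(\mathtt q(\mathtt r(X),\mathtt l(X))).$$
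They imply $\mathtt k(\mathtt q(X,Y))=\mathtt k(\mathtt q(Y,X))$.

Both variables are essential in this term. To see this, take the model of infinite sequences of integers. Let $\mathtt q$ interleave two sequences, let $\mathtt l$ and $\mathtt r$ select the even and odd positions, and let $\mathtt k(s)$ be the constant sequence with value $s_0+s_1$. By Lemma 3.3, the ground algebra is not strong.

## 4 Decidability Failure: Non-strong Theories

Suppose that $\mathtt T$ is not strong. Choose $u\in\mathbb F(\mathtt T)$, a permutation $\tau$ fixing $u$, and $a\in\mathrm{supp}(u)$ such that $b=\tau(a)$ differs from $a$. Then $b\in\mathrm{supp}(u)$ as well. Write $\tau$ as a product of $m$ swappings, and put $\pi_{\bar z}=(z_1\ z_2)\cdots(z_{2m-1}\ z_{2m})$. Define the fixed-point formulas
$$\begin{aligned}
\mathrm{mem}(x,X)&:=\forall y.\ \big((x\ y)\curlywedge X\to x\doteq y\big),\\
\mathrm{edge}(x,y,X)&:=\exists\bar z.\ \big(\pi_{\bar z}\curlywedge X\wedge\pi_{\bar z}\cdot x\doteq y\big),\\
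\mathrm{rel}(x,y,X,Y,Z)&:=\exists z.\ \big(\mathrm{mem}(z,Z)\wedge\mathrm{edge}(x,z,X)\wedge\mathrm{edge}(z,y,Y)\big).
\end{aligned}$$
For $v\in\mathbb F(\mathtt T)$, let $\mathrm{set}(v)=\{c\mid\mathrm{mem}(c,v)\}$.

**Lemma 4.1.**

1. The sets $\mathrm{set}(v)$ are exactly the finite subsets of $\mathbb A$.
2. Let $\beta:S\to S'$ be a bijection between finite sets of atoms. For some values of $X,Y,Z$, the restriction of $\mathrm{rel}$ to $S\times S'$ is the graph of $\beta$.

*Proof.* (1) If $c\mathrel\#v$, then swapping $c$ with another fresh atom fixes $v$. So $\mathrm{set}(v)\subseteq\mathrm{supp}(v)$. Conversely, atoms are distinct in $\mathbb F(\mathtt T)$ by Lemma 2.2(2). If $v$ is a tuple listing a finite set $S$, then $\mathrm{set}(v)=S$ by Lemma 2.2(1).

(2) Assume first that $S$ and $S'$ are disjoint. We find $v$ such that $\mathrm{edge}(x,y,v)$ defines $\beta$ on $S\times S'$.

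Put $D=\mathrm{supp}(u)\cup\mathrm{dom}(\tau)$. For each $c\in S$, choose a permutation $\rho_c$ with $\rho_c(a)=c$ and $\rho_c(b)=\beta(c)$, in such a way that the sets $\rho_c(D)$ are pairwise disjoint. Let $v$ be the tuple of the elements $u_c=\rho_c\cdot u$.

The permutation $\rho_c\tau\rho_c^{-1}$ is a product of $m$ swappings and sends $c$ to $\beta(c)$. It fixes $u_c$, and its domain avoids the supports of the other components. Hence $\mathrm{edge}(c,\beta(c),v)$ holds. Conversely, a permutation fixing $v$ fixes $u_c$, so it sends $c$ into $\mathrm{supp}(u_c)$. That set meets $S'$ only in $\beta(c)$.

In general, factor $\beta$ through a set disjoint from $S\cup S'$, and code this set by $Z$. ∎

**Theorem 4.2 (Characterisation).** Let $\mathtt T$ be any theory.

1. If $\mathtt T$ is strong, then $\mathrm{Th}_\curlywedge(\mathtt T)$ is decidable.
2. If $\mathtt T$ is not strong, then the first-order theory of $(\mathbb N,+,\times)$ many-one reduces to $\mathrm{Th}_\curlywedge(\mathtt T)$. Moreover, satisfiability in $\mathbb F(\mathtt T)$ is undecidable for fixed-point formulas that quantify over names only.
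3. If $\mathtt T$ is not strong and its axioms are recursively enumerable, then $\mathrm{Th}_\curlywedge(\mathtt T)$ and $\mathrm{Th}(\mathtt T)$ are many-one equivalent to true arithmetic.

*Proof.* (1) The constraint $\pi\curlywedge X$ holds exactly when $\pi$ fixes $\mathrm{supp}(X)$ pointwise. Replace each term variable by a set variable for its support. By Lemma 2.2, the possible supports are either all finite sets or just $\emptyset$. In both cases we obtain a sentence of the logic of finite sets.

(2) A formula can state that a restriction of $\mathrm{rel}$ is a bijection. By Lemma 4.1, fixed-point formulas can therefore quantify over finite sets and over bijections between them.

Represent a natural number by any set of that cardinality. Equality of numbers is the existence of a bijection, and addition is given by disjoint union. Furthermore, $|S|$ divides $|U|$ if and only if $U$ has a permutation all of whose cycles are equinumerous with $S$. This is expressible, because the cycles are the minimal nonempty invariant subsets. Multiplication is now definable in the usual way (cf. [21]), using
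$$i^2+i=\mathrm{lcm}(i,i+1)\qquad\text{and}\qquad(i+j)^2=i^2+2ij+j^2.$$

For the second claim, recall that it is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling [11]. Such a tiling exists exactly when some nonempty finite set has two commuting permutations and a labelling by tiles that matches horizontally along the first and vertically along the second. Code the set, the label classes and the permutations by free term variables. The required conditions then quantify over names only.

(3) The relation $\sim$ is recursively enumerable. An atom $a$ is fresh for the class of $g$ exactly when $(a\ c)\cdot g\sim g$ for a new $c$. Thus the whole structure is interpretable in arithmetic. The converse reduction is (2). ∎

## 5 Recovering Decidability: Finite Variants

We now turn to the full logic. We represent the ground algebra by a set of irreducible terms, and then eliminate quantifiers over that set.

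**Definition 5.1 (Patterns).** A *pattern* $\Upsilon\vdash l$ is a nominal term in a context, where $l$ is not a suspension and does not contain pairing. For a finite set $\mathcal L$ of patterns, let $N\subseteq\mathbb G$ be the set of terms that have no instance of a pattern as a subterm.

The set $N$ is closed under permutations, subterms and pairing.

**Definition 5.2 (Finite Variant Presentation).** A *finite variant presentation* of $\mathtt T$ consists of a finite set $\mathcal L$ of patterns and a finite set $\mathcal V$ of judgements $\Upsilon\vdash s=u$ such that:

- **(V1)** The $\sim$-class of each $g\in\mathbb G$ contains exactly one element of $N$, written $g{\downarrow}$.
- **(V2)** All instances of $\mathcal V$ belong to $\sim$. Whenever all immediate subterms of $g$ lie in $N$, the pair $(g,g{\downarrow})$ is an instance of a member of $\mathcal V$.

Under (V1), normalisation is an equivariant bijection $\mathbb F(\mathtt T)\to N$. So (V1) alone implies that $\mathtt T$ is strong. It also implies that $N$ has an element with empty support, namely $([a]a){\downarrow}$.

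**Example 5.3.** Suppose that finitely many axioms, read from left to right, give a terminating and confluent rewrite relation on $\mathbb G$. Suppose also that each right-hand side is a proper subterm of its left-hand side, or an irreducible ground term. Take the left-hand sides as $\mathcal L$, and the axioms together with $\vdash X=X$ as $\mathcal V$. This is a finite variant presentation, since a term whose immediate subterms are irreducible normalises in at most one step.

Examples are idempotency, projections, the $\eta$-law and vacuous quantification. The last two are
$$(a\ c)\curlywedge X\vdash\mathtt{lam}([a]\mathtt{app}(X,a))=X,\qquad (a\ c)\curlywedge X\vdash\mathtt{all}([a]X)=X.$$

### 5.1 Guarded Formulas

In this subsection and the next, formulas are interpreted in $\mathbb G$. They may also contain finite set variables and atomic formulas $n\in S$. Bound variables are renamed whenever necessary.

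**Definition 5.4.** *Guarded formulas* are built from atomic formulas using $\wedge,\vee,\neg$, quantifiers over names and finite sets, and the *guarded quantifiers*
$$\exists\bar W.\,(\pi\cdot Y=\mathtt f(\bar W)\wedge\varphi),\qquad \exists W.\,(\pi\cdot Y=[n]W\wedge\varphi).$$
The bound variables are distinct and different from $Y$. The displayed equation is the *guard* and $Y$ is its *subject*. Its *head* is $\mathtt f$ or abstraction, respectively. A guarded formula is *positive* if no term equation or guarded quantifier lies under a negation.

A guard binds its variables to immediate subterms of $\pi\cdot Y$. Their values are smaller than that of $Y$, and lie in $N$ if the value of $Y$ does.

**Lemma 5.5.** For nominal terms $l_1,\dots,l_k$ in a context $\Upsilon$, one can compute a positive guarded formula stating that $(X_1,\dots,X_k)$ is an instance of $(l_1,\dots,l_k)$. The heads of its guards occur in the $l_i$.

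*Proof.* Replace the atoms $a_1,\dots,a_r$ of $\Upsilon$ and the $l_i$, including those in permutations, by name variables $x_1,\dots,x_r$. We have $\pi\cdot(\rho\cdot g)=(\pi\rho\pi^{-1})\cdot(\pi\cdot g)$. Hence the instances are the values of the resulting expressions under assignments in which the $x_j$ are distinct and the freshness conditions given by $\Upsilon$ hold.

Quantify the $x_j$ existentially and require them to be distinct. Starting from $X_i$, introduce one nested guard for each application or abstraction node of $l_i$. Each leaf is then represented by a variable $W$. Inside all the guards, impose the following conditions:

- $W=x_j$, if the leaf is $x_j$;
- $\rho^{-1}\cdot W=\rho'^{-1}\cdot W'$, for any two leaves $\rho\cdot Y$ and $\rho'\cdot Y$;
- $x_j\mathrel\#\rho^{-1}\cdot W$, if the leaf is $\rho\cdot Y$ and $\Upsilon$ requires $a_j$ to be fresh for $Y$. ∎

**Lemma 5.6 (Substitution).** Let $\varphi$ be guarded, and let $\theta$ substitute term expressions for term variables. One can compute a guarded formula $\varphi\{\theta\}$ equivalent to $\varphi\theta$, with the following properties.

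1. The construction preserves positivity and introduces no new guard heads.
2. Suppose that guards are nested at most $d$ deep in $\varphi$. Suppose that the variables $\bar Z$ do not occur in $\varphi$, and occur in the expressions of $\theta$ only at depth at least $d$. Then no variable of $\bar Z$ is a subject in $\varphi\{\theta\}$.

*Proof.* Use recursion on $\varphi$. Only a guarded quantifier, with left-hand side $\pi\cdot Y$ and body $\psi$, needs attention. Put $s=(\pi\cdot Y)\theta$.

- If $s$ is a suspension, keep the guard with $s$ as its left-hand side and continue with $\psi\{\theta\}$.
- If $s=\mathtt f(\bar s)$ and the right-hand side is $\mathtt f(\bar W)$, return $\psi\{\theta,\bar s/\bar W\}$.
- If $s=[n']s'$ and the right-hand side is $[n]W$, return $n\mathrel\#s\wedge\psi\{\theta,(n\ n')\cdot s'/W\}$.
- Otherwise return $\bot$.

These steps are correct by (G1) and (G2), and (1) is immediate. For (2), we have $d\ge1$ at a guard, so in the first case the subject is not in $\bar Z$. In every recursive call the hypothesis of (2) holds with $d-1$. ∎

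Fix a list $\bar Z$ of free term variables, called *unknowns*. All other term variables are *parameters*. A *link* is an equation $Z=u$ in which $Z$ is an unknown that does not occur in $u$. A guarded formula is *separated* if unknowns occur only in links and in constraints $n\mathrel\#Z$. In particular, no unknown is a subject.

**Lemma 5.7 (Separation).** A guarded formula in which no unknown is a subject can be effectively transformed into an equivalent separated formula. Positivity is preserved.

*Proof.* The recursive definition of free names reduces $n\mathrel\#t$ to a Boolean combination of name equations and constraints $n'\mathrel\#X$.

Consider an equation $s=t$ containing an unknown. We use induction on its number of application and abstraction nodes. Up to symmetry there are three cases.

*Case 1: $s=\pi\cdot Z$ for an unknown $Z$.* If $Z$ does not occur in $t$, use the link $Z=\pi^{-1}\cdot t$. If $Z$ occurs below the root of $t$, the equation is false, by comparing sizes. If $t=\pi'\cdot Z$, then by (G3) the equation is equivalent to
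$$\forall x.\ (x\mathrel\#Z\ \vee\ \pi\cdot x\doteq\pi'\cdot x).\tag{1}$$

*Case 2: $s=\pi\cdot Y$ for a parameter $Y$, and $t$ is not a suspension.* If $t=\mathtt f(\bar t)$, use
$$\exists\bar W.\ \Big(\pi\cdot Y=\mathtt f(\bar W)\wedge\bigwedge_iW_i=t_i\Big)$$
and continue with the equations $W_i=t_i$. An abstraction is handled by the other kind of guard.

*Case 3: neither side is a suspension.* Decompose the equation by (G1) and (G2), and continue. ∎

Formula (1) is where strong support is used. It is the step that fails modulo commutativity.

For a separated formula $\varphi$, choose new set variables $S_j$, one for each unknown $Z_j$. Define $\varphi^\circ$ by replacing every link by $\bot$ and every $n\mathrel\#Z_j$ by $n\notin S_j$.

Let $e$ be an occurrence of a link $Z_e=u$ in $\varphi$. Copy $u$ and the guards in whose scope $e$ lies, renaming their bound name and term variables to new variables $\bar x_e$ and $\bar W_e$. Call the copies $u_e$ and $\Gamma_e$. An assignment to the free variables is *generic for $\varphi$* if it falsifies
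$$\exists\bar x_e\,\exists\bar W_e.\ (\Gamma_e\wedge Z_e=u_e)$$
for every $e$. Under a generic assignment, each link is false whenever the guards above it hold. Taking $S_j=\mathrm{supp}(Z_j)$, induction on formulas gives the following.

- **(P1)** Under an assignment that is generic for $\varphi$, the formulas $\varphi$ and $\varphi^\circ$ are equivalent.
- **(P2)** If $\varphi$ is positive, then $\varphi^\circ$ implies $\varphi$ under every assignment.

### 5.2 Eliminating Quantifiers over Irreducible Terms

Fix a finite set $\mathcal L$ of patterns such that $N$ has an element with empty support. Let $\mathcal S$ be the family of supports of elements of $N$. If some pattern is an atom, then $\mathcal S=\{\emptyset\}$. Otherwise $N$ contains all atoms, and closure under pairing shows that $\mathcal S$ consists of all finite sets. In either case, $S\in\mathcal S$ is expressible in the logic of finite sets.

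Two formulas are *$N$-equivalent* if they agree whenever their free term variables have values in $N$.

**Lemma 5.8.** Let $t$ be a term expression in which all the unknowns $\bar Z$ occur. Let $\varphi$ be a guarded formula in which no unknown is a subject. Then
$$\exists\bar Z.\ (t\in N\wedge\varphi)\tag{2}$$
is $N$-equivalent to a computable guarded formula with no additional free variables.

*Proof.* We use induction on the number of unknowns. By Lemma 5.7 we may assume that $\varphi$ is separated.

*Detecting reducibility.* We first construct a positive separated formula $\chi$ such that:

- (a) $\chi$ implies $t\notin N$;
- (b) if all term variables have values in $N$ and the unknowns have pairs as values, then $t\notin N$ implies $\chi$.

By Lemma 5.5, a positive guarded formula $I(X)$ states that $X$ is an instance of a pattern. None of its guards has pairing as its head. Form the disjunction of the formulas $I\{s/X\}$ over all subterms $s$ of $t$. This disjunction implies $t\notin N$. The converse holds when all term variables have values in $N$, since both $N$ and the set of instances are equivariant.

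In this disjunction, replace by $\bot$ every guarded quantifier, together with its body, whose subject is an unknown. By positivity, this can only strengthen the formula. It changes nothing when the unknowns are pairs, because the discarded guards are then false. Applying Lemma 5.7 gives $\chi$.

*The elimination step.* We claim that (2) is $N$-equivalent to
$$\exists\bar S\in\mathcal S.\ (\varphi^\circ\wedge\neg\chi^\circ)\quad\vee\quad\bigvee_e\psi_e,\tag{3}$$
where $e$ ranges over the link occurrences in $\varphi$ and
$$\psi_e:=\exists\bar x_e\,\exists\bar W_e.\ \Big(\Gamma_e\wedge\exists(\bar Z\setminus Z_e).\ \big(t[u_e/Z_e]\in N\wedge\varphi[u_e/Z_e]\big)\Big).$$

$(\Rightarrow)$ Take witnesses $\bar g$ for (2). If the assignment is not generic for $\varphi$, then some $\psi_e$ holds.

Otherwise put $S_j=\mathrm{supp}(g_j)$. Up to a permutation, each $g_j$ is a subterm of the value of $t$. So $g_j\in N$ and $S_j\in\mathcal S$. The formula $\varphi^\circ$ holds by (P1). The formula $\chi^\circ$ fails by (P2) and (a).

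$(\Leftarrow)$ If $\psi_e$ holds, give $Z_e$ the value of $u_e$. This yields witnesses for (2).

Suppose instead that sets $\bar S$ witness the first disjunct. Let $M\ge1$ bound the sizes of the values of the free parameters. Then $M$ also bounds every value bound by a guard in $\varphi$ or $\chi$. Let $K\ge1$ bound the number of nodes in the right-hand sides of their links. Choose pairs $g_j\in N$ such that
$$\mathrm{supp}(g_j)=S_j,\qquad |g_1|>KM,\qquad |g_{j+1}|>K|g_j|.$$
These exist, because the map $g\mapsto\langle g,g\rangle$ preserves support and membership in $N$, and increases size.

Consider a link $Z_j=u$ of either formula, with arbitrary values for the names and with the guards above it satisfied. If $u$ contains some $Z_i$ with $i>j$, its value is larger than $g_j$. Otherwise its value is smaller than $g_j$. So the assignment is generic for both $\varphi$ and $\chi$. By (P1), $\varphi$ holds and $\chi$ fails. By (b), $t\in N$. This proves the claim.

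*Induction.* The first disjunct of (3) is guarded, and it is the only disjunct when $\bar Z$ is empty.

In $\psi_e$, the formula $\varphi[u_e/Z_e]$ has the same subjects as $\varphi$, and all remaining unknowns occur in $t[u_e/Z_e]$. The induction hypothesis therefore applies to the inner formula. Its new parameters $\bar W_e$ have values in $N$, because the guards $\Gamma_e$ obtain them from the free parameters by permutations and subterms. Finally, the quantifiers over $\bar W_e$, with the guards $\Gamma_e$, can be written as nested guarded quantifiers. ∎

**Theorem 5.9 (Elimination).** Let $N$ be defined by finitely many patterns and have an element with empty support. Consider formulas built from guarded formulas by Boolean operations, quantifiers over names and finite sets, and term quantifiers ranging over $N$. Each is $N$-equivalent to a computable guarded formula with no additional free variables. Truth of such sentences is decidable.

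*Proof.* It suffices to treat $\exists X.\,(X\in N\wedge\varphi)$ with $\varphi$ guarded. Let $d$ be the nesting depth of guards in $\varphi$.

A *$0$-shape* is a term variable. A *$(d+1)$-shape* is a name variable, an expression $[x]s$, or an expression $\mathtt f(\bar s)$, where $s$ and the $s_i$ are $d$-shapes. All variables of a shape are distinct and new. Up to renaming there are finitely many $d$-shapes $t(\bar x,\bar Z)$, and every element of $\mathbb G$ is a value of one of them. Our formula is thus equivalent to
$$\bigvee_t\ \exists\bar x\,\exists\bar Z.\ (t\in N\wedge\varphi\{t/X\}).$$
The variables $\bar Z$ occur at depth $d$ in $t$. By Lemma 5.6(2) none of them is a subject, so Lemma 5.8 applies to each disjunct.

A guarded sentence contains no term variables, since an outermost guard would need a free subject. Its term equations and freshness constraints reduce to name equations, by (G1), (G2) and the definition of free names. The result belongs to the logic of finite sets. ∎

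### 5.3 The Decision Procedure

**Theorem 5.10 (Decidability).** If $\mathtt T$ has a finite variant presentation, then $\mathrm{Th}(\mathtt T)$ is decidable, uniformly in the presentation.

*Proof.* By introducing quantified variables for subterms, we may assume that every atomic formula has one of the forms
$$n\doteq n',\qquad n\mathrel\#X,\qquad \pi\cdot X=Y,\qquad s=Y,$$
where $s$ is $n$, $[n]X$ or $\mathtt f(\bar X)$.

Transport the sentence along the equivariant bijection $\mathbb F(\mathtt T)\to N$. Term quantifiers now range over $N$, and the first three forms keep their meaning. The fourth becomes $s\sim Y$. For variables with values in $N$, conditions (V1) and (V2) show that this holds exactly when $(s,Y)$ is an instance of a member of $\mathcal V$. That property is expressed by a guarded formula, by Lemmas 5.5 and 5.6. Now apply Theorem 5.9. ∎

## 6 Recovering Decidability: Strong First-Order Theories

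We consider two standard classes of first-order theories.

A finite first-order theory is *shallow* if variables occur in its axioms only at depth $0$ or $1$. For these theories $=_{\mathtt T}$ is decidable, uniformly in the axioms [7].

Let $B$ declare some binary symbols commutative, or both associative and commutative. A theory has the *finite variant property modulo $B$* [9, 10] if the following two conditions hold.

- It is axiomatised by $B$ and a finite set $R$ of first-order rules that is terminating and confluent on $B$-classes.
- For each $\mathtt f$ there are finitely many valid equations $\mathtt f(\bar s)=u$ with this property: for all irreducible $\bar t$, one of the equations and some substitution $\delta$ satisfy $s_i\delta=_Bt_i$ for all $i$, and $u\delta=_B\mathtt f(\bar t){\downarrow}$.

We first transfer presentations from first-order terms to ground nominal terms.

**Lemma 6.1.** Let $\mathtt T$ be first-order, and let $\mathcal L$ be a finite set of first-order patterns with empty contexts. Call a first-order term *normal* if none of its subterms is a substitution instance of a member of $\mathcal L$.

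1. If every $=_{\mathtt T}$-class contains exactly one normal term, then (V1) holds.
2. Suppose in addition that a finite set $\mathcal V$ of valid first-order equations has $(\mathtt f(\bar t),\mathtt f(\bar t){\downarrow})$ among its substitution instances, for all $\mathtt f$ and all normal $\bar t$. Then $\mathcal L$ and $\mathcal V\cup\{X=X\}$ form a finite variant presentation.

*Proof.* The set $N$ contains the atoms and is closed under abstraction. Let $C$ be the set of atoms and abstractions in $N$. Regarding the elements of $C$ as variables identifies $N$ with the set of normal first-order terms. With the operations $\bar t\mapsto\mathtt f(\bar t){\downarrow}$, it is the free $\mathtt T$-algebra on $C$.

These operations are equivariant, because permutations act on $C$ as bijective renamings of variables. Evaluation of ground terms in $N$ therefore respects $\alpha$-equivalence and defines a map $\mathbb G\to N$. This map is constant on $\sim$-classes, sends each term to a member of its class, and is the identity on $N$. This proves (1). The same identification gives (V2) for applications, and $X=X$ covers atoms and abstractions. ∎

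**Theorem 6.2 (Dichotomy).** Let $\mathtt T$ be a finite shallow theory, or a first-order theory with the finite variant property modulo C and AC axioms.

1. If $\mathtt T$ is strong, then $\mathrm{Th}(\mathtt T)$ is decidable.
2. Otherwise $\mathrm{Th}(\mathtt T)$ is many-one equivalent to true arithmetic.

Which case holds is decidable from the shallow axioms, or from $R$ and $B$, respectively.

*Proof.* Item (2) follows from Theorem 4.2. For each class we give a decidable test. Failure of the test yields a symmetric term, so that $\mathtt T$ is not strong by Lemma 3.3. Success implies both strongness and decidability.

**Finite variants modulo $B$.** Test whether $\mathtt f(X,Y)$ is reducible for every symbol $\mathtt f$ of $B$.

If some $\mathtt f(X,Y)$ is irreducible, then so is $\mathtt f(X',Y)$, and these two terms are not $B$-equal. So $X$ is essential and $\mathtt f(X,Y)$ is symmetric.

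Otherwise no irreducible term contains a symbol of $B$, and each irreducible term is alone in its $B$-class. Let $\mathcal L$ consist of the left-hand sides of $R$ and the terms $\mathtt f(X,Y)$ for $\mathtt f$ in $B$. The normal terms are exactly the irreducible ones, and the $B$-equalities in the finite variant property are syntactic identities. Lemma 6.1 gives a finite variant presentation, and Theorem 5.10 applies.

**Shallow theories.** If $X=_{\mathtt T}Y$, then $\mathbb F(\mathtt T)$ is a singleton, so it is strong and its theory is decidable. Assume that $X\ne_{\mathtt T}Y$.

Let $G$ be the finite set of ground subterms of the axioms. Call a term *flat* if it is a variable or has the form $\mathtt f(\bar u)$, where $\mathtt f$ is not pairing and each $u_i$ is a variable or lies in $G$. Both sides of each axiom are flat, as are the elements of $G$. Up to renaming there are finitely many flat terms, so we can test whether none of them is symmetric. Suppose that none is.

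*A definitional extension.* Consider the $=_{\mathtt T}$-classes of flat terms, up to renaming, omitting the class of a variable. For each, choose a flat representative $t$, with essential variables $X_1,\dots,X_k$. Add a new symbol $\mathtt h$ and the axiom $\mathtt h(X_1,\dots,X_k)=t$. Call the resulting theory $\mathtt T'$.

The new symbols can be eliminated by unfolding their definitions. Inessential variables may be filled by any term, and in ground terms we use $[a]a$. So $\mathtt T'$ is conservative over $\mathtt T$, and $\mathbb F(\mathtt T')$ is isomorphic to $\mathbb F(\mathtt T)$ as a nominal $\Sigma$-algebra. It suffices to give $\mathtt T'$ a finite variant presentation.

Call a term *canonical* if it is a variable or a new symbol applied to distinct variables. Every flat term equals a canonical term, and this term is unique. Indeed, two equal canonical terms that are not variables have the same symbol and the same set of variables. If their arguments were ordered differently, a flat term would be symmetric.

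*The rules.* Let $G'$ be the set of canonical constants equal to elements of $G$. Call $\mathtt f(\bar u)$ *basic* if $\mathtt f$ is an old or new symbol other than pairing, and each $u_i$ is a variable or lies in $G'$. A basic term $s$ equals a flat term. It thus equals a unique canonical term $\hat s$, whose variables occur in $s$. Let $R$ consist of the rules $s\to\hat s$ for all non-canonical basic $s$. There are finitely many up to renaming.

*Termination.* Give a new symbol of arity $k$ the weight $k+1$, and give old symbols a weight larger than all of these. No rule duplicates a variable. A non-canonical basic term with a new head has fewer distinct variables than arguments, so its canonical term is a variable or has smaller arity. Every rewrite step therefore decreases the total weight.

*Confluence.* The constants of $G'$ are irreducible, so rules overlap only at the root. The most general common instance of two basic terms is basic. Its two reducts are $\mathtt T'$-equal, and each is a variable or a basic term. Both therefore reduce to the same canonical term. By Newman's lemma, $R$ is confluent.

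By induction on its size, every flat term rewrites to its canonical term. So $R$ proves all the axioms of $\mathtt T'$, and its rules are valid in $\mathtt T'$. Each $\mathtt T'$-class thus has exactly one irreducible term.

*Variants.* Let $\bar t$ be irreducible, and let $\mathtt f$ be a symbol other than pairing. Replace the arguments outside $G'$ by variables, using the same variable exactly for equal arguments. This writes $\mathtt f(\bar t)$ as $s\delta$ with $s$ basic.

The term $\hat s\delta$ is irreducible. It is either one of the $t_i$, or a new symbol applied to distinct irreducible terms outside $G'$. Hence $(\mathtt f(\bar t),\mathtt f(\bar t){\downarrow})$ is an instance of a rule of $R$ or of $X=X$. Pairs of irreducible terms are covered by $X=X$. Lemma 6.1 and Theorem 5.10 complete the proof. ∎

## 7 Discussion, Applications and Future Work

The table applies the results to individual theories, most of which are considered in [4]. Each is taken with the uninterpreted pairing symbol.

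| Axioms | Strong | $\mathrm{Th}_\curlywedge$ | $\mathrm{Th}$ |
|---|---|---|---|
| None; idempotency; $X*0=0$; projections | yes | decidable | decidable |
| $\eta$; vacuous quantification | yes | decidable | decidable |
| C; a nontrivial permutation of arguments; AC | no | true arithmetic | true arithmetic |
| The axioms of Section 3.3 | no | true arithmetic | true arithmetic |
| A | yes | decidable | undecidable |
| Homomorphism; one-sided distributivity | yes | decidable | not settled here |

### 7.1 Commutativity

Commutativity preserves decidability for first-order terms [16], and fixed-point constraints make nominal C-unification finitary [1, 5]. Nevertheless, Theorem 4.2 shows that no sound, recursively enumerable calculus derives all the fixed-point sentences true of ground terms modulo C.

The proof relies on quantifiers that range over the names occurring in a term. It makes no claim about equational problems whose atoms are all fixed in advance, as in [2].

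### 7.2 Strong Theories without Finite Variants

The theories in the last two rows have convergent first-order presentations, so they are strong by Lemma 6.1(1).

For associativity, the words over two distinct atoms form a definable set: they are the elements all of whose indecomposable factors are one of those atoms. The theory of concatenation is undecidable [20], so $\mathrm{Th}(\mathtt A)$ is undecidable too. Some restriction on the theory is therefore necessary in Theorem 6.2.

For homomorphism and distributivity, normalisation can pass through arbitrarily many constructors, and our procedure does not apply. Extending it to these theories is left open.

## 8 Conclusion

For signatures with an uninterpreted pairing symbol, the strong theories are exactly those whose quantified primitive fixed-point constraints are decidable in the ground algebra. Among finite shallow theories, and among first-order theories with finite variants modulo C and AC, they are also exactly those whose full nominal logic is decidable. For every non-strong theory, the fixed-point constraints alone interpret arithmetic.
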